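# Tracking Principal Components across a Small Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tracking of the top-$k$ eigenspace of a drifting matrix from one batch of noisy matrix–vector products per round. The convergence theorem underlying robust streaming PCA treats this problem when the relative spectral gap $g$ is at least a constant. We determine the minimax error for small gaps, up to constant factors, in polynomially large dimension. Suppose the matrix moves by $\Gamma$ per round, its leading eigenspace moves by $\eta$, and the perturbation has norm $\Lambda$. The long-run error is then of order $\min\{1,\Lambda/g+\eta\tau_*\}$, where
$$\tau_*\asymp\min\big\{g^{-1},\ g^{-1/2}+\Gamma^{3/7}g^{-8/7}+\Gamma^{2/3}g^{-4/3}\big\}.$$
The lower bound holds for all randomized algorithms. A drift-corrected Chebyshev iteration attains it with $O(pk)$ memory in dimension $p$.

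## 1 Introduction

Power iteration computes principal components from matrix–vector products alone, which makes it a natural tool for data streams. Bienstock, Jeong, Shukla and Yun [1] analyzed it when the covariance drifts. Their guarantees for the noisy power method and for Oja's algorithm rest on one general theorem [1, Appendix E].

That theorem concerns matrices whose $k$ leading eigenvalues exceed a noise floor $\sigma^2$ by at least $\delta$. If the leading subspace turns by at most $\eta$ per multiplication and the perturbation has norm at most $\Lambda$, the error settles at $O(\Lambda/\delta+\eta)$. The theorem requires $\delta\ge\frac{12}{17}\sigma^2$.

We ask how far this guarantee extends to small gaps when any algorithm is allowed. For a fixed matrix with relative gap $g$, power iteration has time constant $g^{-1}$, and acceleration reduces it to $g^{-1/2}$. Under drift, the answer depends on the speed $\Gamma$ of the whole matrix, even when the leading subspace moves much more slowly. Define
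$$S=\max\Big\{1,\ \min\big\{g^{-1/2},\ (g/\Gamma^3)^{1/7},\ (g/\Gamma^2)^{1/3}\big\}\Big\},\qquad \tau_*=\frac1{gS}.\tag{1}$$
An optimal algorithm lags behind the subspace by order $\tau_*$ rounds:

| Matrix drift | Optimal lag $\tau_*$ |
|---|---|
| $\Gamma\le g^{3/2}$ | $g^{-1/2}$ |
| $g^{3/2}\le\Gamma\le g^{4/5}$ | $\Gamma^{3/7}g^{-8/7}$ |
| $g^{4/5}\le\Gamma\le g^{1/2}$ | $\Gamma^{2/3}g^{-4/3}$ |
| $g^{1/2}\le\Gamma$ | $g^{-1}$ |

Our contributions are the two halves of this statement.

1. (Lower bound; Section 4) Every algorithm has error $\Omega(\min\{1,\Lambda/g+\eta\tau_*\})$, whatever its memory and however long it has watched the stream (Theorem 1). In particular, the gap condition in [1] cannot be dropped for any algorithm based on products.
2. (Algorithm analysis; Section 5) A Chebyshev iteration, corrected by products of differences of the drifting matrices, matches this bound using $4k$ products per round (Theorem 3).

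**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $s_i$ for the $i$-th largest singular value, and $[X,Y]=XY-YX$. The distance $d$ between two subspaces is the norm of the difference of their projectors. Constants $c,C>0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the parameter $\mu$ of Definition 1.

## 2 Related work

**Noisy and accelerated power methods.** For a fixed matrix, Hardt and Price [2] analyzed power iteration with noisy products. Momentum gives the time constant $g^{-1/2}$ [3], and Aguié, Even and Massoulié [4] showed that it does so under the noise conditions of [2]. Simchowitz, El Alaoui and Recht [5] proved a matching query lower bound. These results do not cover a moving matrix.

**Time-varying optimization.** Madden, Becker and Dall'Anese [6] proved a lower bound of order $\eta g^{-1/2}$ for tracking a minimizer by linear-span methods, with $1/g$ the condition number. Their matching method keeps querying an old objective. Old matrices are unavailable in our model, and our lower bound is polynomially larger once $\Gamma$ is polynomially larger than $g^{3/2}$.

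**Consensus on changing networks.** Here the leading eigenvector is fixed and known. Arbitrary changes rule out acceleration [7], and restrictions on the number of changing edges are studied in [8]. The closest upper bound is due to Dvinskikh et al. [9]. Under operator-norm drift, their windowed method has time constant $g^{-1/2}+\min\{\Gamma g^{-2},g^{-1}\}$ in our notation. At $\Gamma=g$ this equals $g^{-1}$. Theorem 3 gives $g^{-5/7}$ there, with a moving target and noisy products.

**Borrowed techniques.** The path Laplacian is the classical hard instance for first-order methods [10], and the idea of moving a bottleneck ahead of the algorithm appears in [7]. Our use of a random rotation follows the block Krylov reduction of Chewi et al. [11]. Appendix D adapts the two-frame argument of [1].

## 3 Mathematical framework

**Definition 1.** Fix $\mu\ge1$. Let $0<g\le1/\mu$, $0<\Gamma\le1$ and $\eta,\Lambda\ge0$. An *instance* is a sequence $(M_t,E_t)_{t=1}^T$ of $p\times p$ matrices, chosen in advance, with $M_t$ symmetric and
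$$0\preceq M_t\preceq I,\qquad s_k(M_t)\ge1-(\mu-1)g,\qquad s_{k+1}(M_t)\le1-\mu g,$$
$$\|M_t-M_{t-1}\|\le\Gamma,\qquad\|\Pi_t-\Pi_{t-1}\|\le\eta,\qquad\|E_t\|\le\Lambda.$$
Here $\Pi_t$ projects onto the top-$k$ eigenspace of $M_t$.

As in [1], $\mu$ is the condition number of the signal. Leading eigenvalues in $[\sigma^2+\delta,\sigma^2+\mu\delta]$ and trailing eigenvalues in $[0,\sigma^2]$ take the above form after rescaling, with $g=\delta/(\sigma^2+\mu\delta)$. One round corresponds to one block in [1]. The Davis–Kahan theorem gives $\|\Pi_t-\Pi_{t-1}\|\le\Gamma/g$, so we assume $\eta\le\Gamma/g$ without loss of generality.

**Definition 2.** In round $t$, a *$q$-product algorithm* chooses $V_t\in\mathbb R^{p\times q}$ using its past observations and private randomness. It then observes $(M_t+E_t)V_t$. After round $T$ it outputs a $k$-dimensional subspace $\hat U$. The minimax error is
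$$\mathcal R^*=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,d(\hat U,\operatorname{ran}\Pi_T).$$

Throughout, $L_t=I-M_t$.

## 4 Minimax lower bound

**Theorem 1 (Lower bound).** *Let $g\le c$, $q\ge k$ and $p\ge Cqg^{-2}(g^{-1}+\Gamma^{-1})$. For every $T\ge1$,*
$$\mathcal R^*\gtrsim\min\Big\{1,\ \frac\Lambda g+\frac{\eta}{gS}\Big\}.$$
*The bound $\Omega(\min\{1,\eta/(gS)\})$ also holds if $M_t+E_t$ is replaced by the sample covariance of $B$ fresh draws from $\mathcal N(0,M_t)$, for any $B$.*

The proof moves the target into a hidden path of length about $\tau$. Information advances along the path by one vertex per round, so the far end stays unseen for $\tau$ rounds. A plain path has gap only $\tau^{-2}$. We raise the gap to order $1/(n\tau)$ by coupling all unseen vertices with strength $n^{-2}$. Each vertex must leave this coupling when the algorithm reaches it, and this consumes the drift budget $\Gamma$.

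The exponent $3/7$ comes from spending the budget $\eta$ as well. We let a shallow notch of width $m$ travel along the target vector, centered at the last vertex seen. The notch lets each vertex leave the coupling gradually, which divides the matrix drift by $\sqrt m$. It changes the speed of the target by only a constant factor as long as $m^3\le n^4/\tau$. Setting $1/(n\tau)\asymp g$ and optimizing gives (1). The full proof is in Appendix A.

The hard matrices are positive definite and have $s_{k+1}(M_t)=1-\mu g$, as in [1, Appendix E]. Their trailing spectrum is not flat, so Theorem 1 makes no claim about the isotropic spiked model.

## 5 Convergence analysis

### 5.1 A drift-corrected Chebyshev iteration

Fix a large constant $A$ and then a small constant $c_1$, both depending only on $\mu$. Put $n_0=c_1S$. If $n_0<8$, run the noisy power method: set $n=1$, let each round be an epoch, and let $\tilde P=M_t+E_t$. Otherwise set
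$$m=\max\{2,\lceil n_0(gn_0^2)^{1/3}\rceil\},\qquad N=\lfloor n_0/(2m)\rfloor,\qquad n=2mN.\tag{2}$$
Divide time into epochs of $5n+1$ rounds, indexed locally by $-2n,\dots,3n$. Define the Chebyshev propagators
$$W_{s,s}=0,\quad W_{s+1,s}=I,\quad W_{t+1,s}=2(I-L_t)W_{t,s}-W_{t-1,s},\qquad F_{t,s}=\frac{W_{t,s}}{t-s}.$$
On the grid $t_i=2mi$, $0\le i\le N$, put
$$D_i=L_{t_i}-L_{t_{i-1}},\qquad K_i=(1-1/N)\,F_{t_i,t_i-m}F_{t_i-m,t_{i-1}},\qquad K_{i,j}=K_{i-1}\cdots K_{j+1}.$$
With $\Phi_-=F_{0,-n}F_{-n,-2n}$ and $\Phi_+=F_{3n,2n}F_{2n,n}$, the epoch operator is
$$P=F_{n,0}-An^4\,\Phi_+J\Phi_-,\qquad J=\sum_{1\le j\le i-2\le N-2}D_iK_{i,j}D_j.\tag{3}$$
A tilde marks the same operator built from the observable matrices $L_t-E_t$.

> **Algorithm 1.**
> 1. Draw $Y\in\mathbb R^{p\times k}$ with independent standard Gaussian entries.
> 2. In each complete epoch, set $Y\leftarrow\text{Gram–Schmidt}(\tilde PY)$.
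> 3. Output $\operatorname{ran}Y$.

All products in (3) are in chronological order. To apply $J$ to $Y'=\Phi_-Y$, compute $X_1=0$ and $X_i=K_i(X_{i-1}+D_{i-1}Y')$, and accumulate $JY'=\sum_{i\ge3}D_iX_{i-1}$. Round $t_i$ queries $Y'$, $X_{i-1}$, $X_i$ and the recursion for $F_{n,0}Y$. Other rounds need fewer queries. Thus $q=4k$ and $O(pk)$ memory suffice.

### 5.2 Guarantee

**Lemma 2 (One epoch).** *Suppose $\eta\le c_1gn$ and $\Lambda\le c_1g$. Let $\Pi$ be the leading projector at local time $0$. Put $b=(n^2-1)g/3$, or $b=g$ if $n=1$. Then $\tilde P=P_++P_-+E$, where $P_+=\Pi P_+\Pi$, $P_-=(I-\Pi)P_-(I-\Pi)$, and*
$$\|P_+-\Pi\|\le(\mu-\tfrac34)b,\qquad\|P_-\|\le1-(\mu-\tfrac14)b,\qquad\|E\|\le C(n\eta+n^2\Lambda).$$
*The constant $C$ does not depend on $c_1$.*

**Theorem 3 (Upper bound).** *On every instance, Algorithm 1 satisfies*
$$\mathbb E\,d(\hat U,\operatorname{ran}\Pi_T)\lesssim\frac\Lambda g+\frac\eta{gS}+\sqrt p\,e^{-cgST}.$$

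For $q\ge4k$, the two theorems match once the initialization term is negligible. Two special cases follow. If only the subspace drift is restricted ($\Gamma=1$), the noisy power method is optimal, with error of order $\min\{1,(\Lambda+\eta)/g\}$. If only the matrix drift is restricted ($\eta=\Gamma/g$), the optimal error is of order $\min\{1,\Lambda/g+\Gamma g^{-3/2}\}$.

**Proof sketch.** An epoch separates the two subspaces by about $a=n^2g$, while drift perturbs $F_{n,0}$ by about $\beta=n^3\Gamma$. Comparing these directly would allow only $n\lesssim g/\Gamma$.

On vectors $y$ that the filter barely damps, the first-order perturbation averages out. The second-order perturbation is quadratic in $(L_t-L_0)y$. Such a square can be formed in chronological order, up to its diagonal, because
$$2\sum_{j<i}\langle D_iy,D_jy\rangle=\Big\|\sum_iD_iy\Big\|^2-\sum_i\|D_iy\|^2.$$
The correction $J$ subtracts a filtered version of this quantity and leaves an error $\beta^3+\beta^2/N$.

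The differences $D_i$ also register the motion of the subspace, which the correction passes on with a factor $\beta N$. This limits $N$ to order $\min\{n,1/\beta\}$. The resulting conditions $\beta^3\lesssim a$ and $\beta^2/n\lesssim a$ are the last two terms in (1). Details are in Appendices B–D.

## 6 Conclusion

We determined the long-run error of subspace tracking from products when the gap is small and the signal is well conditioned. Full acceleration survives up to matrix drift of order $g^{3/2}$, and none survives beyond order $g^{1/2}$. Two distinct power laws lie between these thresholds. We have not optimized the dependence on $\mu$, the initialization term, or the dimension required by Theorem 1. Algorithm 1 also needs $g$, $\mu$ and $\Gamma$ as inputs.

## References

[1] D. Bienstock, M. Jeong, A. Shukla, S.-Y. Yun. Robust streaming PCA. NeurIPS 2022; arXiv:1902.03223.

[2] M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NIPS 2014.

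[3] C. De Sa, B. He, I. Mitliagkas, C. Ré, P. Xu. Accelerated stochastic power iteration. arXiv:1707.02670.

[4] P. Aguié, M. Even, L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682.

[5] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC 2018.

[6] L. Madden, S. Becker, E. Dall'Anese. Bounds for the tracking error of first-order online optimization methods. arXiv:2003.02400.

[7] D. Kovalev, E. Gasanov, A. Gasnikov, P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS 2021.

[8] D. Metelev, A. Rogozin, D. Kovalev, A. Gasnikov. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? arXiv:2301.11817.

[9] D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, A. Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824.

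[10] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[11] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS 2023.

[12] A. Sankar, D. Spielman, S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28, 2006.

## A Proof of Theorem 1: minimax lower bound

Symbols introduced in this appendix, including $n$ and $m$, are local to it.

### A.1 A moving bottleneck

**Lemma 4.** *Let $1\le n\le\tau$ be integers and $\gamma=\min\{n^{-2}\tau^{-1/2},n^{-8/3}\tau^{-1/3}\}$. For some $\ell\le7\tau$ there are symmetric $H_t\in\mathbb R^{\ell\times\ell}$, vectors $h_t$, and increasing subspaces $\mathcal S_t$, $0\le t\le\tau$, such that:*

- *(a) $c(n\tau)^{-1}I\preceq H_t\preceq5I$;*
- *(b) $\|h_t\|\le1$, $\|h_t-h_{t-1}\|\lesssim1/\tau$ and $\|H_th_t\|\lesssim n^{-2}$;*
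- *(c) $\|H_t-H_{t-1}\|+\|H_th_t-H_{t-1}h_{t-1}\|\lesssim\gamma$;*
- *(d) $H_th_t\in\mathcal S_t$, $H_t\mathcal S_{t-1}\subseteq\mathcal S_t$ and $\operatorname{dist}(h_\tau,\mathcal S_\tau)\ge1/2$.*

*If $n=\tau$, the same holds with $\gamma=0$.*

*Proof.* Let $\lambda=n^{-2}$, and let $\mathcal L$ be the path Laplacian, $x^\top\mathcal Lx=\sum_{i<\ell}(x_{i+1}-x_i)^2$.

*Construction.* Take $\ell=7\tau$, $K=\mathcal L+\lambda I$ and $c_t=3\tau+t$. Let $\mathcal S_t$ be spanned by the first $c_t$ coordinates. If $n^4\ge\tau$, set
$$m=\lfloor(n^4/\tau)^{1/3}\rfloor,\qquad\alpha=\frac\lambda{\lambda+6m^{-2}}.$$
Otherwise set $m=1$ and $\alpha=0$. In both cases $m\le n$, $\alpha\le\lambda m^2/6\le1/6$ and $\lambda(m\tau)^{-1/2}\asymp\gamma$.

Let $\varphi(x)=(1-x^2)_+^3$. Its second derivative is Lipschitz, is at least $-6$, and equals $-6+36x^2-30x^4$ on $[-1,1]$. With $x_i=(i-c_t)/m$, define
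$$a_t(i)=1-\alpha\varphi(x_i),\qquad b_t=Ka_t.$$
Write $b_t=r_t+v_t$, with $r_t$ supported on $i\le c_t$ and $v_t$ on $i>c_t$. Set
$$H_t=K-\frac{v_tv_t^\top}{\langle v_t,a_t\rangle},\qquad h_t=\frac{a_t}{\sqrt\ell}.$$
Then $H_ta_t=r_t$. Since $K$ is tridiagonal, $v_t\perp\mathcal S_t$ and $a_t\ge5/6$, property (d) follows.

*Drift.* If $\alpha>0$, Taylor's theorem and the choice of $\alpha$ give
$$b_t(i)=\alpha\lambda\big(1-\varphi(x_i)\big)+\alpha m^{-2}\big(6+\varphi''(x_i')\big),\qquad|x_i'-x_i|\le1/m.$$
Thus $0\le b_t(i)\lesssim\lambda$, $b_t(c_t)\lesssim\lambda/m$, and adjacent entries differ by $O(\lambda/m)$. Also $a_t(i)=1$ and $b_t(i)=\lambda$ when $|i-c_t|>m$. These statements hold trivially when $\alpha=0$.

Each round shifts the profiles by one coordinate, so
$$\|r_t-r_{t-1}\|+\|v_t-v_{t-1}\|\lesssim\lambda m^{-1/2},\qquad\|a_t-a_{t-1}\|\lesssim\alpha m^{-1/2}\le\tau^{-1/2}.$$
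Moreover $\|r_t\|,\|v_t\|\lesssim\lambda\sqrt\tau$. The denominator $\langle v_t,a_t\rangle$ is at least $2\lambda\tau$ and changes by $O(\lambda\sqrt{\tau/m})$ per round. Hence $\|H_t-H_{t-1}\|\lesssim\lambda(m\tau)^{-1/2}$, and (b) and (c) follow.

*Gap.* Drop the subscript $t$. For $y\in\mathbb R^\ell$, write $y_i=a_i\xi_i$, and let $\bar\xi$ be the mean of $\xi$ with weights $a_iv_i$. Expanding squares gives the ground-state identity
$$Q:=y^\top Hy=\sum_ia_ia_{i+1}(\xi_{i+1}-\xi_i)^2+\sum_ia_ir_i\xi_i^2+\sum_ia_iv_i(\xi_i-\bar\xi)^2.$$
All terms are nonnegative, so
$$\sum_i(\xi_{i+1}-\xi_i)^2\le2Q,\qquad\sum_{i<c_t-n}\xi_i^2+\sum_{i>c_t+n}(\xi_i-\bar\xi)^2\le n^2Q.$$
Some $i\in[c_t-2n,c_t-n)$ therefore has $\xi_i^2\le nQ$, and some $j\in(c_t+n,c_t+2n]$ has $(\xi_j-\bar\xi)^2\le nQ$. Cauchy–Schwarz along the path gives $\xi_l^2\lesssim nQ$ for all $|l-c_t|\le2n$, and hence $\bar\xi^2\lesssim nQ$. Thus $\|y\|^2\le\|\xi\|^2\lesssim n\tau Q$. Together with $H_t\preceq K\preceq5I$, this proves (a).

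*The case $\gamma=0$.* For $n=\tau$, take $\ell=3\tau$, $H_t=\mathcal L+\lambda\operatorname{diag}(\mathbf 1_{i\le\tau})$ and $h_t=\mathbf 1/\sqrt\ell$. Let $\mathcal S_t$ be spanned by the first $\tau+t$ coordinates. Properties (b)–(d) are immediate. Some $i\le\tau$ has $y_i^2\le\tau\,y^\top H_ty$. Cauchy–Schwarz along the path extends this bound, up to a constant, to every coordinate, which gives (a). ∎

### A.2 Hiding the path

Index the $T$ rounds so that the last is round $\tau$. Put $T_0=\lceil1/\Gamma\rceil$. Extend $H_t$ by $H_t=20\mu gI$ for $t\le-T_0$, and by linear interpolation on $[-T_0,0]$. For $t<0$, let $h_t=h_0$ and $\mathcal S_t=\{0\}$. Given $\theta\in[0,1]$, let $\theta_t=\theta\max\{t,0\}/\tau$.

Set $q_0=q(T_0+\tau)+k$ and $s=4\ell q_0$. Write $\mathbb R^p=\mathcal F\oplus\mathcal H$, where $\mathcal H=\mathbb R^{\ell\times s}$ and $\dim\mathcal F>k$. We will have $\tau\le1/g$, so the assumption on $p$ allows this. Define $L_t$ by the quadratic form
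$$(y,Y)\mapsto\tfrac1{20}\big\|H_t^{1/2}(Y-y_1\theta_th_te_1^\top)\big\|_F^2+\mu g\sum_{i>k}y_i^2.$$
Its kernel is spanned by the axes $y_2,\dots,y_k$ and by $u_t=(e_1,\theta_th_te_1^\top)$.

Choose $c_0\le1$ so that $n\tau\le c_0/g$ implies $H_t\succeq20\mu gI$. The map $(y_1,Y)\mapsto Y-y_1\theta_th_te_1^\top$ is onto and has singular values in $[1,\sqrt2]$. Hence the nonzero eigenvalues of $L_t$ lie in $[\mu g,1/2]$.

The varying blocks of $20L_t$ are $H_t\otimes I_s$, $-\theta_tH_th_te_1^\top$ and $\theta_t^2h_t^\top H_th_t$. For $t\ge1$, Lemma 4 therefore gives
$$\|L_t-L_{t-1}\|\lesssim\gamma+\frac{\theta}{n^2\tau},\qquad\|\Pi_t-\Pi_{t-1}\|\lesssim\frac\theta\tau.\tag{4}$$
For $t\le0$, the matrix drift is at most $\Gamma$ and the kernel is fixed.

Let $O$ act as the identity on $\mathcal F$ and as a Haar orthogonal map on $\mathcal H$. Present the algorithm with $M_t=I-OL_tO^\top$ and $E_t=0$.

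**Lemma 5.** *Every $q$-product algorithm has expected error at least $\theta/6$ on this random instance.*

*Proof.* Fix the algorithm's randomness. Rounds $t\le-T_0$ do not depend on $O$. Afterwards we reveal $O$ gradually, maintaining a subspace $\mathcal B\subseteq\mathcal H$ on which it is known. By Haar invariance, its conditional law is always uniform among the extensions of $O|_{\mathcal B}$.

For each query $v$, draw a fresh standard Gaussian $G_j\in\mathcal H$. If $v$ has a nonzero component in $\mathcal H\ominus O\mathcal B$, then $O^\top$ maps that component to a uniform direction in $\mathcal H\ominus\mathcal B$. Realize this direction as the normalized projection of $G_j$, so that $\mathcal B$ becomes $\mathcal B+\operatorname{span}(G_j)$.

After treating all queries of a round, add to $\mathcal B$ the $\mathcal H$-components of the vectors $L_tO^\top v$, and reveal $O$ on them. This determines the responses. At the end, treat a basis of the output as $k$ further queries.

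Let $\mathcal R\subseteq\mathbb R^s$ be spanned by the rows of all the $G_j$, and put
$$\mathcal W_t=\mathcal S_t\otimes e_1+\mathbb R^\ell\otimes\mathcal R.$$
Every $G_j$ lies in every $\mathcal W_t$. The $\mathcal H$-component of $20L_t(y,Y)$ is $H_tY-y_1\theta_tH_th_te_1^\top$. By (d), it lies in $\mathcal W_t$ whenever $Y\in\mathcal W_{t-1}$. Induction gives $\mathcal B\subseteq\mathcal W_t$ after round $t$, and so $O^\top\hat U\subseteq\mathcal F\oplus\mathcal W_\tau$.

Let $f$ be the projection of $h_\tau$ onto $\mathcal S_\tau^\perp$, and $w$ the projection of $e_1$ onto $\mathcal R^\perp$. The vector $(0,fw^\top)$ is orthogonal to $\mathcal F\oplus\mathcal W_\tau$. Testing it against $u_\tau/\|u_\tau\|$ shows that the error is at least $\theta\|f\|\|w\|/\sqrt2$.

The law of $\mathcal R$ is rotation invariant and $\dim\mathcal R\le s/2$. Hence $\mathbb E\|w\|\ge\mathbb E\|w\|^2\ge1/2$. Since $\|f\|\ge1/2$, the lemma follows. ∎

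### A.3 Completing the proof

Let $S_0=\min\{(g/\Gamma^3)^{1/7},(g/\Gamma^2)^{1/3}\}$ and $n=\lceil C_0S_0\rceil$ for a large constant $C_0$. In both cases below take $\theta=\min\{1,c\eta\tau\}$ with $c$ small, so that the subspace drift in (4) is at most $\eta$.

If $gn^2\le c_0$, take $\tau=\lfloor c_0/(gn)\rfloor\ge n$. Since $n^{-2}\tau^{-1}\le\gamma$, the matrix drift in (4) is
$$\lesssim\gamma\lesssim\min\{g^{1/2}n^{-3/2},\ g^{1/3}n^{-7/3}\}\le C_0^{-3/2}\Gamma.$$
The instance is admissible for large $C_0$. Also $n\lesssim S$, so $\tau\gtrsim1/(gS)$.

If $gn^2>c_0$, then $S\gtrsim g^{-1/2}$. Reset $n=\tau=\lfloor\sqrt{c_0/g}\rfloor\gtrsim1/(gS)$ and use the case $\gamma=0$. The matrix drift is $O(c\eta g)$, which is at most $\Gamma$ for small $c$.

In either case, Lemma 5 and averaging over $O$ give $\mathcal R^*\gtrsim\min\{1,\eta/(gS)\}$.

For the perturbation term, take rank-$k$ projectors with $\|\Pi-\Pi'\|=\min\{1,\Lambda/(\mu g)\}$. Let $M=(1-\mu g)I+\mu g\Pi$, and define $M'$ likewise. The constant instances $(M,M'-M)$ and $(M',0)$ give identical responses. Hence $\mathcal R^*\ge\|\Pi-\Pi'\|/2$, which completes the first assertion.

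### A.4 Sample covariances

Work in the unrotated coordinates. Write the samples of a round as $M^{1/2}G$, with $G\in\mathbb R^{p\times B}$ standard Gaussian. Let $\Pi_V$ project onto $\operatorname{ran}(M^{1/2}V)$.

The matrix $G^\top M^{1/2}V$ depends only on $\Pi_VG$. Choose $U$, also depending only on $\Pi_VG$, with $\min\{q,B\}$ orthonormal columns whose span contains its range. With $G''$ a fresh standard Gaussian matrix,
$$G'=(I-\Pi_V)GU+\Pi_VG''$$
is standard Gaussian given the past. The columns of the response $B^{-1}M^{1/2}GG^\top M^{1/2}V$ lie in $\operatorname{ran}(MV)+\operatorname{ran}(M^{1/2}G')$.

The $\mathcal H$-component of each column of $M^{1/2}G'$ has covariance $(I-H_t/20)\otimes I_s$. Its law is thus invariant under rotations of $\mathbb R^s$. Add the rows of these components, for $t>-T_0$, to $\mathcal R$. Then $\mathcal R$ is still rotation invariant and has dimension at most $2\ell q_0=s/2$. The samples in unrotated coordinates are independent of $O$, so the proof of Lemma 5 applies unchanged. ∎

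## B Technical preliminaries

In Appendices B and C we assume $n_0\ge8$ and the hypotheses of Lemma 2. Implied constants do not depend on $c_1$, and depend on $A$ only where indicated. We write $o(1)$ for a quantity that tends to zero with $c_1$, uniformly for fixed $\mu$ and $A$.

Put $a=n^2g$ and $\beta=n^3\Gamma$. For small $c_1$, definition (2) gives $n\in[n_0/2,n_0]$, $N\asymp\min\{n,a^{-1/3}\}$ and $b\asymp a$. By (1),
$$a\le c_1^2,\qquad\frac{\beta^3}a=\frac{n^7\Gamma^3}g\le c_1^7,\qquad\frac{\beta^2}{na}=\frac{n^3\Gamma^2}g\le c_1^3.$$
Consequently
$$\beta N+aN^2=o(1),\qquad\beta^3+\beta^2/N+n\eta+n^2\Lambda=o(a).\tag{5}$$

### B.1 The frozen filter

For constant $L_t=L$, we have $W_{s+j,s}=w_j(L)$, where $w_j(x)=\sin(j\phi)/\sin\phi$ and $\cos\phi=1-x$. Let
$$f_j=w_j/j=j^{-1}\sum_{l=0}^{j-1}\cos((j-1-2l)\phi).$$
For $x\in[0,1]$, these formulas give
$$|w_j|\le\min\{j,x^{-1/2}\},\qquad|w_{j+1}-w_j|\le\sqrt2,\qquad|1-f_j|\le j^2x,\tag{6}$$
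and, for $j\ge2$,
$$1-f_j^2\asymp\min\{1,j^2x\},\qquad1-f_j^2=\tfrac23(j^2-1)x+O(j^4x^2).\tag{7}$$
For the lower bound in (7), use (6) when $j^2x\ge2$. Otherwise $j\phi\le\pi/\sqrt2$, and the bound follows from $1-f_j^2=2j^{-2}\sum_{0\le l,l'<j}\sin^2((l-l')\phi)$.

### B.2 Drifting propagators

The top block row of the product of $\begin{pmatrix}2(I-L_r)&-I\\I&0\end{pmatrix}$ over $r=t-1,\dots,s+1$ is $(W_{t,s},-W_{t,s+1})$. This gives the backward recursion
$$W_{t,s-1}=2W_{t,s}(I-L_s)-W_{t,s+1}.$$
In particular, transposing a propagator reverses time. For two sequences $L_r$ and $L_r'$, variation of constants gives
$$W_{t,s}-W'_{t,s}=-2\sum_{s<r<t}W'_{t,r}(L_r-L'_r)W_{r,s}=-2\sum_{s<r<t}W_{t,r}(L_r-L'_r)W'_{r,s}.\tag{8}$$

We freeze the epoch at the average $L=\sum_{t=1}^{n-1}\pi_tL_t$, with probability weights $\pi_t\propto t(n-t)$. Then $\Delta_t=L_t-L$ has norm at most $3\beta/n^2$ throughout the epoch. From now on, $w_j$ and $f_j$ are evaluated at $L$ unless an argument is shown. Let $L_t^+=L_t\Pi_t$, which is symmetric with norm at most $(\mu-1)g$. Build $W^+$, $F^+$ and $D_j^+$ from this sequence.

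**Lemma 6.** *Let $1\le j=t-s\le n$.*

- *(i) $\|W_{t,s}\|\le2j$, and the increments of $W_{t,s}$ in either index are $O(1)$. Moreover $\|F_{t,s}-f_j\|\lesssim j^2n\Gamma$ and $\|\tilde F_{t,s}-F_{t,s}\|\lesssim j^2\Lambda$.*
- *(ii) $\|(F_{t,s}-f_j)L\|+\|L(F_{t,s}-f_j)\|\lesssim n\Gamma$.*
- *(iii) $\|F_{t,s}\Pi_s-\Pi_tF'_{t,s}\|\lesssim j\eta$, both for $F'=F$ and for $F'=F^+$.*

*Proof.* (i) Apply (8) with $L'_r=L$. Since $n^2\|\Delta_r\|=o(1)$, induction gives $\|W_{t,s}\|\le2j$. The second form of (8) yields
$$W_{t,s}-W_{t,s+1}=(w_j-w_{j-1})-2\sum_{s<r<t}W_{t,r}\Delta_r(w_{r-s}-w_{r-s-1}),$$
which is $O(1)$ by (6). Time reversal handles the other index. The same bounds hold for $\tilde W$, and for $W^+$ with frozen matrix $0$. The two comparisons now follow from (8).

(ii) Let $\omega_l=w_{l+1}-w_l$, so that $-2w_lL=\omega_l-\omega_{l-1}$. Then
$$(W_{t,s}-w_j)L=\sum_{l=1}^{j-1}W_{t,s+l}\Delta_{s+l}(\omega_l-\omega_{l-1}).$$
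The coefficients $W_{t,s+l}\Delta_{s+l}$ have norm $O(jn\Gamma)$ and increments $O(n\Gamma)$. Summation by parts bounds the sum by $O(jn\Gamma)$. Divide by $j$, and use time reversal for the second term.

(iii) In both cases $\Pi_rL'_r=L_r\Pi_r$. Define
$$\Omega_r(X)=W_{t,r}XW'_{r+1,s}-W_{t,r+1}XW'_{r,s}.$$
The forward and backward recursions give $\Omega_r(\Pi_r)=\Omega_{r-1}(\Pi_r)$ for $s<r<t$. The increment bounds in (i) give $\|\Omega_r(X)\|\lesssim j\|X\|$. Telescoping from $\Omega_s(\Pi_s)=W_{t,s}\Pi_s$ to $\Omega_{t-1}(\Pi_t)=\Pi_tW'_{t,s}$ therefore costs $O(j^2\eta)$. ∎

Put $\rho(x)=(1-1/N)f_m(x)^2$, again evaluated at $L$ by default. By (i), $\|K_i-\rho\|\lesssim\beta/N^2$. Any product of $l\le N$ factors $K_i$ is thus within $O(\beta/N)$ of $\rho^l$. Applying (ii) to each factor of a product of two filters, we also obtain
$$\|(K_i-\rho)L\|\lesssim n\Gamma,\qquad\|L\Phi_-\|+\|\Phi_+L\|\lesssim n^{-2}.\tag{9}$$
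Finally,
$$\|D_i\|\le\frac{\beta}{n^2N},\qquad n^4\|J\|\lesssim\beta^2.\tag{10}$$

## C Proof of Lemma 2: one epoch

The case $n=1$ is immediate from Definition 1. Otherwise take $P_+=\Pi P\Pi$ and $P_-=(I-\Pi)P(I-\Pi)$.

### C.1 The effect of drift on the filter

Fix a unit vector $y$. Let $y'$ be its spectral component for the eigenvalues of $L$ that are at most $n^{-2}$. Define
$$R=(I+nL^{1/2})^{-1/2},\qquad\xi^2=\langle y,\min\{1,n^2L\}y\rangle,\qquad\zeta^2=n^3\sum_{t=1}^{n-1}\|R\Delta_ty'\|^2.$$
Both $\|y-y'\|$ and $\|n^2Ly'\|$ are at most $\xi$. By (6), for $j\le n$,
$$\|R^{-1}w_jR^{-1}\|\le2n,\qquad w_jy=jy'+Re_j\quad\text{with}\quad\|e_j\|\le4n\xi.\tag{11}$$
Cauchy–Schwarz then gives, for any indices $j_t\le n$,
$$\sum_t\|R\Delta_ty'\|\le\zeta/n,\qquad\sum_t\|R\Delta_tw_{j_t}y\|\lesssim\zeta+\beta\xi.\tag{12}$$

Iterating (8), we have $F_{n,0}=f_n+G_1+G_2+O(\beta^3)$, where
$$G_1=-\frac2n\sum_tw_{n-t}\Delta_tw_t,\qquad G_2=\frac4n\sum_{s<t}w_{n-t}\Delta_tw_{t-s}\Delta_sw_s.$$
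By (11) and (12),
$$\|G_1y\|\lesssim\zeta+\beta\xi,\qquad|\langle y,G_2y\rangle|\lesssim(\zeta+\beta\xi)^2,\qquad\|G_2\|\lesssim\beta^2.$$
Substitute (11) on both sides of $\Delta_t$ in $\langle y,G_1y\rangle$. The term with $y'$ on both sides vanishes, because $\sum_tt(n-t)\Delta_t=0$. The other terms give $|\langle y,G_1y\rangle|\lesssim\xi\zeta+\beta\xi^2$.

Also $\|f_ny-y\|\lesssim\xi$, and $\|\Phi_-y-y\|+\|\Phi_+^\top y-y\|\lesssim\xi+\beta$. By (10), removing $\Phi_\pm$ from $n^4\langle y,\Phi_+J\Phi_-y\rangle$ costs $O(\beta^2\xi+\beta^3)$. With $X=P-f_n$, expand
$$\|Py\|^2=\|f_ny\|^2+2\langle y,Xy\rangle+2\langle f_ny-y,Xy\rangle+\|Xy\|^2.$$
Using $\|Xy\|\lesssim\zeta+\beta\xi+A\beta^2$ and $\beta^2\xi\le\beta\xi^2+\beta^3$, we get
$$\|Py\|^2\le\|f_ny\|^2+C(\xi\zeta+\zeta^2)-2An^4\langle y,Jy\rangle+C_A(\beta\xi^2+\beta^3).\tag{13}$$

### C.2 The correction dominates the drift

We show that
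$$2n^4\langle y,Jy\rangle\ge c\zeta^2-C(\beta^2\xi^2+\beta^2/N).\tag{14}$$

Let $z_i=D_iy$ and $Q=\sum_{i,j=1}^N\langle z_i,\rho^{|i-j|}z_j\rangle$. Replacing $K_{i,j}$ by $\rho^{i-j-1}$ changes $n^4J$ by $O(\beta^3/N)$. At each eigenvalue of $L$, the sequences $\rho^{|l|}$ and $\rho^{|l|-1}\mathbf 1_{|l|\ge2}$ differ by at most $5$ in $\ell^1(\mathbb Z)$. Young's inequality and $n^4\sum_i\|z_i\|^2\le\beta^2/N$ thus give
$$2n^4\langle y,Jy\rangle\ge n^4Q-C\beta^2/N.\tag{15}$$

Now work in one eigencoordinate of $L$, with eigenvalue $x$. Let $Q_x$ be its contribution to $Q$. Put $v_0=0$ and $v_i=\rho v_{i-1}+z_i$. Then
$$Q_x=\sum_i(v_i^2-\rho^2v_{i-1}^2)\ge(1-\rho)\sum_iv_i^2,\qquad\sum_{j\le i}z_j=v_i+(1-\rho)\sum_{j<i}v_j.$$
By (6), $1-f_m(x)^2\le2m\sqrt x$, so $1\le N(1-\rho)\le1+n\sqrt x$. Hence
$$\frac1N\sum_i\Big(\sum_{j\le i}z_j\Big)^2\le4N(1-\rho)^2\sum_iv_i^2\le4(1+n\sqrt x)Q_x.$$
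Dividing by $1+n\sqrt x$ and summing over eigencoordinates gives
$$\frac1N\sum_i\|R(L_{t_i}-L_0)y\|^2\le4Q.$$

It remains to compare this with $\zeta$. We have $\|y-y'\|\le\xi$ and $\Delta_t=(L_t-L_0)-\sum_s\pi_s(L_s-L_0)$, with $\pi_s\lesssim1/n$. Rounding $t$ up to the grid changes $L_t$ by at most $\beta/(n^2N)$. Therefore
$$\zeta^2\lesssim\beta^2\xi^2+n^3\sum_t\|R(L_t-L_0)y\|^2\lesssim\beta^2\xi^2+\beta^2/N^2+n^4Q.$$
Together with (15), this proves (14).

### C.3 Contraction on the complement

For any $\epsilon>0$, we have $C\xi\zeta\le\epsilon\xi^2+C^2\zeta^2/\epsilon$. By (14), choosing $A$ large in terms of $\epsilon$ removes all $\zeta^2$ terms from (13). By (7), $\xi^2\lesssim1-\|f_ny\|^2$. Taking $\epsilon$ small in terms of $\mu$, and using (5), we obtain
$$\|Py\|^2\le1-\Big(1-\frac1{8\mu}\Big)\big(1-\|f_ny\|^2\big)+o(a).\tag{16}$$
This fixes $A$.

For a large constant $C'$, the two parts of (7) give $1-f_n(x)^2\ge\psi(2bx/g)$ on $[0,1]$, where $\psi(z)=z/(1+C'z)$. The function $\psi$ is operator monotone on $(-1/C',\infty)$. Since $L_t\succeq\mu g(I-\Pi_t)$, we have $L\succeq\mu g(I-\Pi-n\eta I)$. If $\Pi y=0$, it follows that
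$$1-\|f_ny\|^2\ge\psi\big(2\mu b(1-n\eta)\big)=2\mu b-o(a).$$
Substitution in (16) gives $\|P_-\|\le1-(\mu-\frac14)b$ for small $c_1$.

### C.4 Sensitivity to subspace motion

Let $Z_j=\Pi_{t_{j-1}}-\Pi_{t_j}$, so that $\|Z_j\|\le2m\eta$. From $L_t\Pi=L_t^++L_t(\Pi-\Pi_t)$ we get
$$D_j\Pi=D_j^++L_{t_j}Z_j+D_j(\Pi-\Pi_{t_{j-1}})=D_j^++LZ_j+O(m\eta/n^2).\tag{17}$$
Subtracting the transpose gives
$$[D_j,\Pi]=LZ_j-Z_jL+O(m\eta/n^2).\tag{18}$$

We need two estimates. First, by (10), any matrices $X_j$ satisfy
$$n^4\Big\|\sum_{i\ge j+2}D_iK_{i,j}X_j\Big\|\lesssim\beta Nn^2\max_j\|X_j\|.\tag{19}$$
Second,
$$n^4\Big\|\sum_{i\ge j+2}D_iK_{i,j}LZ_j\Big\|\lesssim\beta N\,n\eta\lesssim n\eta.\tag{20}$$

To prove (20), replace the rightmost factor of $K_{i,j}$ by $\rho$ using (9). Then replace the other factors, using $\|\rho L\|\le m^{-2}$. This gives
$$\|K_{i,j}L-\rho^{i-j-1}L\|\lesssim n\Gamma+\frac{\beta}{Nm^2}\lesssim\frac\beta{Nm^2}.$$
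These replacements change the left side of (20) by $O(\beta^2Nn\eta)$.

By (6) and (7), $\sum_{l\ge1}\rho(x)^lx\lesssim m^{-2}$ uniformly in $x$. For a unit vector $y$, put $x_i=\sum_{j\le i-2}\rho^{i-j-1}LZ_jy$. Young's inequality in each eigencoordinate gives
$$\sum_i\|x_i\|^2\lesssim m^{-4}\sum_j\|Z_jy\|^2\lesssim N\eta^2/m^2.$$
Thus $\sum_i\|x_i\|\lesssim N\eta/m$, and (10) proves (20).

Now expand $[n^4\Phi_+J\Phi_-,\Pi]$ by the product rule.

- By Lemma 6(iii) and telescoping, the commutators of $\Pi$ with $\Phi_\pm$ and $K_{i,j}$ are $O(n\eta)$. They contribute $O(\beta^2n\eta)$.
- For the right factor $D_j$, use (18). The term $LZ_j$ is covered by (20). By (9), $\|Z_jL\Phi_-\|\lesssim m\eta/n^2$, so (19) bounds the other two terms by $O(\beta n\eta)$.
- The left factor $D_i$ is handled in the same way after transposing and reversing time.

Lemma 6(iii) also applies to $F_{n,0}$. Hence
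$$\|[P,\Pi]\|\le C_A\,n\eta.\tag{21}$$

### C.5 The leading block and the perturbation

By (17), (19) and (20), $n^4\|J\Pi\|\lesssim n\eta+\beta Na=o(a)$. Commuting $\Pi$ through $\Phi_-$ shows that the correction contributes $o(a)$ to $P_+$. Lemma 6(iii) then gives $P_+=\Pi F_{n,0}^+\Pi+o(a)$. Expanding (8) about the zero matrix,
$$\|F^+_{n,0}-I\|\le\frac2n\sum_tt(n-t)(\mu-1)g+O(a^2)=(\mu-1)b+o(a).$$
Thus $\|P_+-\Pi\|\le(\mu-\frac34)b$ for small $c_1$.

By Lemma 6(i), the perturbation changes $F_{n,0}$, $\Phi_\pm$ and $K_{i,j}$ by $O(n^2\Lambda)$. It changes each $D_i$ by at most $2\Lambda$. By (10),
$$n^4\|\tilde J-J\|\lesssim(\beta N+N^2n^2\Lambda+\beta^2)\,n^2\Lambda\lesssim n^2\Lambda,$$
where the last step uses (5). Hence $\|\tilde P-P\|\le C_An^2\Lambda$. Together with (21), this bounds $E=\tilde P-P_+-P_-$. ∎

## D Proof of Theorem 3: convergence under drift

We may assume the hypotheses of Lemma 2, since otherwise the claimed bound exceeds a constant. Let $\nu$ be the number of complete epochs.

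In each epoch, use orthonormal coordinates $(x,y)\in\mathbb R^k\times\mathbb R^{p-k}$ adapted to its projector $\Pi$. After the last epoch, use coordinates adapted to $\Pi_T$. Consecutive projectors are $O(n\eta)$ apart. Rotating through their principal angles, we can therefore choose consecutive bases $O(n\eta)$ apart. By Lemma 2, an epoch maps $(x,y)$ to $(x',y')$ with
$$\|x'\|\ge\lambda_+\|x\|-\epsilon(\|x\|+\|y\|),\qquad\|y'\|\le\lambda_-\|y\|+\epsilon(\|x\|+\|y\|).$$
Here $\lambda_+=1-(\mu-\frac34)b$, $\lambda_-=\lambda_+-b/2$, and $\epsilon=C(n\eta+n^2\Lambda)\le b/16$ for small $c_1$.

**Signal frame.** For every $\gamma\in[8\epsilon/b,1]$, the cone $\|y\|\le\gamma\|x\|$ is invariant. Indeed, inside it,
$$\|x'\|\ge(\lambda_+-b/8)\|x\|,\qquad\|y'\|\le\gamma(\lambda_-+b/4)\|x\|.$$
A vector starting at $(x_0,0)$ thus ends with $\|y_\nu\|\le(8\epsilon/b)\|x_\nu\|$ and $\|x_\nu\|\ge(\lambda_+-b/8)^\nu\|x_0\|$.

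**Complement frame.** Let $\mathcal N$ be the space of initial vectors with $x_\nu=0$. By the previous paragraph, it has dimension $p-k$ and is a graph $\{(Zy,y)\}$. Along its trajectories $\|x\|\le\|y\|$, since otherwise the cone with $\gamma=1$ would force $x_\nu\ne0$. Hence $\|y_\nu\|\le(\lambda_-+b/8)^\nu\|y_0\|$ on $\mathcal N$.

**Random initialization.** Write the Gaussian start in blocks $X_0$ and $Y_0$. Almost surely it has the same range as
$$\begin{pmatrix}I\\0\end{pmatrix}+\begin{pmatrix}Z\\I\end{pmatrix}Y_0(X_0-ZY_0)^{-1}.$$
Put $R_0=\|Y_0\|\,\|(X_0-ZY_0)^{-1}\|$. The two frame estimates show that the iterates keep rank $k$, and that
$$d(\hat U,\operatorname{ran}\Pi_T)\le\frac{8\epsilon}b+\min\{1,R_0(1-b/4)^\nu\}.$$

The instance is fixed in advance, so $Z$ does not depend on the start. For any fixed $k\times k$ matrix $X$ and standard Gaussian $X_0$, Sankar, Spielman and Teng [12, Theorem 3.3] show that
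$$\mathbb P\big(\|(X_0+X)^{-1}\|\ge u\big)\le2.35\sqrt k/u.$$
Conditioning on $Y_0$ and using $\mathbb E\|Y_0\|\le2\sqrt p$ gives $\mathbb P(R_0\ge u)\lesssim p/u$. Hence $\mathbb E\sqrt{R_0}\lesssim\sqrt p$. Since $\min\{1,z\}\le\sqrt z$,
$$\mathbb E\,d(\hat U,\operatorname{ran}\Pi_T)\lesssim\frac{n\eta+n^2\Lambda}{b}+\sqrt p\,e^{-b\nu/8}.$$
Substituting $b\asymp n^2g$, $n\asymp S$ and $\nu\ge T/(5n+1)-1$ proves the theorem. ∎
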